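\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\cite}{\citet}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Exact confidence limits from integrated dual criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Confidence limits are constructed by integrating, rather than maximizing and resampling, the exponential of the dual criterion of the modified Kullback--Leibler divergence. In a parametric model they are posterior quantiles under a flat prior. We prove that the upper limit has at least its nominal coverage, at every level, sample size and parameter value, whenever the parameter can be increased by applying a Markov kernel to the data. This is a finite sample form of the Welch--Peers theorem, with Blackwell's order in place of Fisher information, and it needs no group, pivot or sufficient statistic. The kernel may depend on nuisance parameters that are absent from the criterion. It follows that the classical $\chi^2$ limits for a failure rate are valid under arbitrary independent censoring, and that flat prior upper limits are valid for a Poisson signal of any shape over a known background and for a Gaussian variance component. We also obtain an exact and asymptotically efficient nonparametric lower limit for a survival probability under right censoring and delayed entry. For right censored data it uniformly improves on the beta product limit.
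\end{abstract}

\maketitle

\section{Introduction}

\noindent The dual representation of $\phi$-divergences [\cite{Keziou2003}, \cite{LieseVajda2006}, \cite{BroniatowskiKeziou2009}] turns minimum divergence estimation into the maximization of an empirical criterion. To attach confidence sets to the resulting estimates, \cite{BouzebdaCherfi2011} maximize randomly weighted copies of the criterion, and they show that the coverage is asymptotically correct for complete data. Censored data are more troublesome. For exponential lifetimes with ten percent censoring, they report coverages between $0.55$ and $0.70$ at the nominal level $0.95$, and they call for procedures better suited to this case.

One would like \emph{exact} limits, by which we mean limits whose coverage is never below the nominal level. The usual way to get them is to invert the distribution of a statistic. Under censoring that distribution depends on the censoring law, which is unknown. The criterion itself does not depend on it. So it is natural to ask when an exact limit can be read off the criterion alone.

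The obvious candidate is a quantile of the exponentiated and normalized criterion. For the modified Kullback--Leibler divergence this is a posterior quantile, and the question becomes the old one of when a credible limit is a confidence limit. \cite{WelchPeers1963} answered it up to the order $n^{-1/2}$. With a flat prior, the upper limit errs on the safe side, to that order, where the Fisher information decreases. Finite sample answers have required much more structure. Coverage equals credibility in group models [\cite{Lindley1958}, \cite{Severini2002}]. Inequalities are known for a single binomial or Poisson count [\cite{Thatcher1964}, \cite{Zech1989}], and for bounded parameters in models with a pivot [\cite{Marchand2006}]. \cite{MullerNorets2016} construct priors that induce coverage, but these depend on the level and on the sampling design.

Our main result is as follows. Let $L$ be the likelihood of a model $\{\PP_\theta\}$ with a real parameter. Suppose that for each $h>0$ one can turn an observation from $\PP_\theta$ into an observation from $\PP_{\theta+h}$ without knowing $\theta$. Then
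\begin{equation}\label{main}
\PP_\theta\left(\frac{\int_{\alpha\geq\theta}L(\alpha)\,\dd\alpha}{\int L(\alpha)\,\dd\alpha}\leq\epsilon\right)\leq\epsilon
\quad\mbox{for all $\theta$ and all $0<\epsilon<1$.}
\end{equation}
The hypothesis says that information decreases along the parameter in the sense of \cite{Blackwell1953}. It passes to independent products, so it is checked on one observation and then holds for every sample size. The randomization is used only in the proof. It may therefore depend on the censoring times, or even on an infinite dimensional unknown. This has the following consequences.
\begin{itemize}
\item The $\chi^2$ limits with $2D$ and $2D+2$ degrees of freedom for a failure rate or a standardized mortality ratio, where $D$ is the number of failures, are exact under arbitrary independent censoring. They are known to be exact when the total exposure is fixed in advance [\cite{Garwood1936}, \cite{Epstein1960}]. With a random exposure, limits of this kind are used as approximations; see \cite{BreslowDay1987} and \cite{Sundberg2001}.
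\item The flat prior upper limit on the strength of a Poisson signal over a known background [\cite{Helene1983}] is exact for any number of channels and for unbinned data. The case of one channel is classical; see \cite{Zech1989}, \cite{Cousins1995} and \cite{Read2002}.
\item Summing the exponentiated dual criterion of the empirical likelihood over \emph{integer} values of the Lagrange multiplier gives an exact and asymptotically efficient lower limit for a survival probability. The lifetime distribution and the entry and censoring times are arbitrary.
\end{itemize}
We know of no earlier proof of (\ref{main}) or of these three statements.

The work closest to the last one is the beta product procedure of \cite{FayBrittainProschan2013}; see also \cite{CuiHannig2019} and \cite{FayMatejaGrieco2026}. It amounts to the Bayesian bootstrap of \cite{Lo1993} with one added observation. Its authors prove its coverage without censoring and under progressive type II censoring, and support it by simulation under independent censoring. Our lower limit is never below theirs. For uncensored means, the corresponding Dirichlet bound of \cite{Gaffke2005} was recently shown to be exact by \cite{VlassisThomas2026}; see also \cite{Ming2026} and \cite{ZhuDuchi2026}. We do not use those results. Our tool is the last exit decomposition of Markov chains, a standard device of potential theory [\cite{Chung1973}].

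Section \ref{dual} defines the limits, and Section \ref{finite} states their general properties. Section \ref{examples} contains examples. Censored data are treated in Section \ref{censored}, and Section \ref{numerical} gives a short numerical comparison. The proofs are collected in the Appendix.

\section{Dual divergence based limits}\label{dual}

\noindent Let $\Theta$ be the real line or a half-line that is unbounded above. Let $\{\PP_\theta:\theta\in\Theta\}$ be the possible laws of the whole data set $X$. We assume that they have jointly measurable densities $L(\theta,x)$ with respect to a $\sigma$-finite measure $\mu$, and we write $L(\theta)=L(\theta,X)$.

Take $\phi(x)=-\log x+x-1$. The associated dual criterion, with escort parameter $\theta$ and summed over the sample, is $\alpha\mapsto\log\{L(\alpha)/L(\theta)\}$; see \cite[Section 2]{BouzebdaCherfi2011}. We integrate its exponential on the two sides of the escort. The factor $L(\theta)$ cancels, and we are left with
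\begin{equation}\label{defp}
A_\theta:=\int_{\Theta\cap[\theta,\infty)}L(\alpha)\,\dd\alpha,\qquad
B_\theta:=\int_{\Theta\cap(-\infty,\theta)}L(\alpha)\,\dd\alpha,\qquad
p_\theta:=\frac{A_\theta}{A_\theta+B_\theta}.
\end{equation}
We put $p_\theta=1$ if $A_\theta=\infty$ or $B_\theta=0$, and $p_\theta=0$ if $A_\theta<\infty=B_\theta$. The function $\theta\mapsto p_\theta$ is nonincreasing. Throughout the paper $0<\epsilon<1$. The upper limit of level $1-\epsilon$ is
\begin{equation}\label{deflimit}
\overline\theta_\epsilon:=\inf\{\theta\in\Theta:p_\theta\leq\epsilon\},
\end{equation}
with $\inf\emptyset=\infty$.

The same construction applies to divergences minimized under a linear constraint. For positive numbers $Y_1,\ldots,Y_k$ and $\lambda$, Lagrange duality gives
\begin{equation}\label{dualEL}
\min\left\{\sum_{j=1}^k\phi(Y_j\Delta_j):\sum_{j=1}^k\Delta_j=\lambda\right\}
=\sup_z\left\{\sum_{j=1}^k\log\left(1+\frac{z}{Y_j}\right)-z\lambda\right\}.
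\end{equation}
When the $Y_j$ are the numbers at risk at the failure times, this is the empirical likelihood statistic for the hypothesis that the cumulative hazard equals $\lambda$; see \cite{ThomasGrunkemeier1975} and \cite{Murphy1995}. We shall integrate the exponential of the dual criterion in (\ref{dualEL}) on the two sides of $z=0$.

\section{Finite sample properties}\label{finite}

\noindent We begin with a formula for the coverage that holds without any structural assumption. Set
$$
H_\epsilon(\theta):=\int\min\{(1-\epsilon)A_\theta,\ \epsilon B_\theta\}\,\dd\mu .
$$
This is the Bayes risk, under the flat prior, of deciding on which side of $\theta$ the parameter lies, when the two errors cost $1-\epsilon$ and $\epsilon$. Such risks define the statistical information of \cite{DeGroot1962}, of which every $\phi$-divergence is a mixture [\cite{LieseVajda2006}].

\begin{theorem}\label{thm-formula}
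Suppose that $B_\theta<\infty$, $\mu$-almost everywhere, for every $\theta$. Then, for $\theta_1<\theta_2$,
\begin{equation}\label{formula}
H_\epsilon(\theta_2)=H_\epsilon(\theta_1)+\int_{\theta_1}^{\theta_2}\big\{\epsilon-\PP_\theta(p_\theta\leq\epsilon)\big\}\,\dd\theta .
\end{equation}
In particular, when $H_\epsilon$ is finite, $\PP_\theta(p_\theta\leq\epsilon)\leq\epsilon$ for almost every $\theta$ if and only if $H_\epsilon$ is nondecreasing.
\end{theorem}

\noindent Thus the upper limit is safe when the one-sided decision becomes harder as the cut point moves to the right. This suggests the following conditions.
\begin{enumerate}
\item[(A.1)] The map $\theta\mapsto\PP_\theta$ is continuous in total variation.
\item[(A.2)] For every $h>0$ there is a Markov kernel $M_h$ on the sample space such that $\PP_\theta M_h=\PP_{\theta+h}$ for all $\theta\in\Theta$.
\end{enumerate}
The kernels need not form a semigroup, and no finiteness of $A_\theta$, $B_\theta$ or $H_\epsilon$ is assumed. We can now state the main result.

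\begin{theorem}\label{thm-main}
Under {\rm (A.1)} and {\rm (A.2)}, for all $\theta\in\Theta$ and $0<\epsilon<1$,
$$
\PP_\theta(p_\theta\leq\epsilon)\leq\epsilon
\qquad\mbox{and}\qquad
\PP_\theta(\theta\leq\overline\theta_\epsilon)\geq1-\epsilon .
$$
\end{theorem}

\noindent Both theorems are proved in \S\ref{proof}.

\begin{remark}\label{rem-closure}
If finitely many independent observations each satisfy (A.1) and (A.2), then so does the whole sample, by the product kernel. The observations may come from different models. Conditions (A.1) and (A.2) also survive the restriction of $\Theta$ to a smaller half-line. Finally, it is enough to verify them conditionally on any random element, observed or not, provided that conditioning changes the likelihood only by a factor free of $\theta$.
\end{remark}

\begin{remark}
For $n$ observations from a regular model with Fisher information $I$, the normal approximation suggests $H_\epsilon(\theta)\approx\varphi(z_\epsilon)\{nI(\theta)\}^{-1/2}$. Here $\varphi$ is the standard normal density and $z_\epsilon$ its upper $\epsilon$-quantile. Differentiating formally in (\ref{formula}) gives the leading coverage error of \cite{WelchPeers1963}. Condition (A.2) implies that $I$ is nonincreasing. Theorem \ref{thm-main} says that, under this stronger form of monotonicity, the entire error has the sign of its leading term.
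\end{remark}

\begin{remark}
Some condition on the design is needed. Observe a Poisson process of rate $\theta_0$ until $p_{\theta_0}\leq\epsilon$. This happens almost surely, by the law of the iterated logarithm, and the stopping rule does not alter the likelihood. So Theorem \ref{thm-main} does not follow from the martingale property of likelihood ratios.
\end{remark}

\subsection{On the choice of the integrating measure}

The flat measure must be taken on the scale in which the kernels act by translation. Any positive nondecreasing density on that scale is also safe, because it increases $p_\theta$. Lower limits come from kernels that move the parameter downwards, and these may single out a different scale.

For a Poisson count with mean $\rho$, adding an independent count translates $\rho$, whereas thinning translates $-\log\rho$. The two measures are $\dd\rho$ and $\dd\rho/\rho$, and they give the two limits of \cite{Garwood1936}. In this example $\PP_\theta(p_\theta\leq\epsilon)=\epsilon$ at every attainable value $\epsilon$ of $p_\theta$. Hence the inequality of Theorem \ref{thm-main} cannot be improved, even outside group models.

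\section{Examples}\label{examples}

\noindent In the following examples the densities are continuous in the parameter, so (A.1) holds by Scheff\'e's lemma. In general, none of them has a one-dimensional sufficient statistic.

\subsection{Example of a signal over a background}

Observe the points $X_1,\ldots,X_N$ of a Poisson process with intensity $b(x)+\theta s(x)$, $\theta\geq0$. The functions $b$ and $s$ are known, nonnegative and integrable, and $\int s>0$. Then
$$
L(\theta)\propto e^{-\theta\int s}\prod_{i=1}^N\{b(X_i)+\theta s(X_i)\}.
$$
Superposing an independent Poisson process with intensity $hs$ verifies (A.2). Therefore the flat prior upper limit is exact for all $b$ and $s$.

\subsection{Example of a variance component}

Let $X$ be normal with mean $Z\beta$ and covariance $\Sigma+\theta K$, $\theta\geq0$. The matrices $Z$, $\Sigma>0$ and $K\geq0$ are known, and $\beta$ is unknown. Random effects meta-regression is the case of a diagonal $\Sigma$ and $K=I$. Let the columns of $U$ be a basis of the orthogonal complement of the range of $Z$. Then $U^\top X$ is centered normal with covariance $U^\top(\Sigma+\theta K)U$. Adding an independent $N(0,hU^\top KU)$ vector verifies (A.2). Therefore the upper quantiles of the normalized restricted likelihood are exact limits for $\theta$. They are finite when $U^\top KU$ has rank at least three.

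\subsection{Example of a standardized rate}\label{rates}

Here the kernel depends on the unknown parameter. Let $N_1,\ldots,N_K$ be independent Poisson counts with unknown means $\mu_1,\ldots,\mu_K$. The parameter of interest is $\psi=\sum_iw_i\mu_i>0$, where the weights $w_i>0$ are known and have maximum $w_*$. In accordance with (\ref{dualEL}), put
$$
p(\psi):=\frac{\int_0^\infty e^{-z\psi}\prod_i(1+zw_i)^{N_i}\,\dd z}{\int_{-1/w_*}^\infty e^{-z\psi}\prod_i(1+zw_i)^{N_i}\,\dd z}.
$$
Fix the true means, and consider the auxiliary model with means $\mu_i(1+zw_i)$, $z>-1/w_*$. Its likelihood ratio with respect to $z=0$ is the integrand above, which involves the means only through $\psi$. Adding independent Poisson counts with means $hw_i\mu_i$ verifies (A.2). Theorem \ref{thm-main}, applied at $z=0$, gives $\PP(p(\psi)\leq\epsilon)\leq\epsilon$. Since $p$ is decreasing, the root of $p(\psi)=\epsilon$ is an exact upper limit.

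This limit improves on the exponentially weighted bootstrap with one added observation. The latter is the Poisson form of the bound of \cite{Gaffke2005}, and the gamma limit of \cite{FayFeuer1997} is its two-moment approximation. We write $\PP^*$ for probability with the data held fixed.

\begin{proposition}\label{prop-rates}
Let $x_1,\ldots,x_k$ list the weights, with $w_i$ repeated $N_i$ times, and let $E_0,\ldots,E_k$ be independent standard exponential variables. Then, for every $\psi>0$,
$$
p(\psi)\leq\PP^*\Big(w_*E_0+\sum_{j=1}^kx_jE_j\geq\psi\Big).
$$
The inequality is strict unless every $x_j$ equals $w_*$.
\end{proposition}

\section{Random right censoring}\label{censored}

\subsection{Parametric models}

Let $T_1,\ldots,T_n$ be independent lifetimes. The vector of censoring times $(C_1,\ldots,C_n)$ is independent of them, and its law is arbitrary and unknown. We observe $Z_i=\min(T_i,C_i)$ and $\delta_i=\one\{T_i\leq C_i\}$, and $L$ denotes the usual censored data likelihood.

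\begin{theorem}\label{thm-param}
The conclusions of Theorem \ref{thm-main} hold in each of the following models.
\begin{enumerate}
\item[(i)] $T_i$ has hazard rate $a_i(u)+\theta b_i(u)$, $\theta>0$, where $a_i$ and $b_i$ are known, nonnegative and locally integrable.
\item[(ii)] $T_i=e^{\theta}\xi_i$, $\theta\in\mathbb{R}$, where $\xi_i>0$ has a known density.
\end{enumerate}
In case {\rm (i)} they also hold under independent interval censoring.
\end{theorem}

\noindent The exponential model belongs to both classes, with opposite orientations. It therefore has exact limits on both sides. Let $\chi^2_d(q)$ be the $q$-quantile of the $\chi^2$ law with $d$ degrees of freedom, with $\chi^2_0(q)=0$.

\begin{corollary}\label{cor-exp}
Let $T_i$ have hazard rate $\rho\,b_i(u)$, with $\rho>0$ and $b_i$ as above. Put $D=\sum_i\delta_i$ and $R=\sum_i\int_0^{Z_i}b_i(u)\,\dd u$. Suppose that the $Z_i$ are finite and $R>0$ almost surely. Then, for every $n$ and every censoring law,
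$$
\PP_\rho\left(\rho<\frac{\chi^2_{2D}(\epsilon)}{2R}\right)\leq\epsilon
\qquad\mbox{and}\qquad
\PP_\rho\left(\rho>\frac{\chi^2_{2D+2}(1-\epsilon)}{2R}\right)\leq\epsilon .
$$
\end{corollary}

\noindent The case $b_i\equiv1$ is the censored exponential model of \cite[Sections 5 and 6.1]{BouzebdaCherfi2011}. If $b_i$ is a reference hazard, set to zero before the entry of individual $i$, then $\rho$ is a standardized mortality ratio.

\subsection{The nonparametric model}

Let $S$ be an arbitrary survival function with $S(0)=1$. Individual $i$ enters the study at time $V_i$ and is followed until $C_i$ at the latest, where $0\leq V_i\leq C_i\leq\infty$ and $S(V_i)>0$. We make the usual independence assumption.
\begin{enumerate}
\item[(A.3)] Given all the pairs $(V_i,C_i)$, the lifetimes are independent, and $T_i$ has survival function $S(u)/S(V_i)$ for $u\geq V_i$.
\end{enumerate}
Right censoring alone is the case $V_i\equiv0$.

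Let $Y(u)=\#\{i:V_i<u\leq\min(T_i,C_i)\}$, and let $\Delta N(u)$ be the number of failures observed at $u$. Fix $t>0$. Form a list $Y_1,\ldots,Y_k$ to which each observed failure time $u\leq t$ contributes the numbers
$$
Y(u),\ Y(u)-1,\ \ldots,\ Y(u)-\Delta N(u)+1 .
$$
Without ties these are simply the numbers at risk at the failures. Put
$$
m:=\min_{0<u\leq t}\{Y(u)-\Delta N(u)\},
$$
so that $Y_j>m$ for all $j$. For $0<s<1$, sum the exponentiated criterion (\ref{dualEL}), with $\lambda=-\log s$, over integer multipliers:
\begin{equation}\label{defps}
p(s):=\frac{\sum_{z=0}^{\infty}s^z\prod_{j=1}^k(1+z/Y_j)}{\sum_{z=-m}^{\infty}s^z\prod_{j=1}^k(1+z/Y_j)} .
\end{equation}
If $m\geq1$, then $p$ increases continuously and strictly from $0$ to $1$, being a tail probability in a power series family. Let $\underline S_\epsilon(t)$ be the root of $p(s)=\epsilon$. If $m=0$, then $p\equiv1$ and we set $\underline S_\epsilon(t)=0$.

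\begin{theorem}\label{thm-np}
Under {\rm (A.3)}, for all $n$, $S$, $t$ and $\epsilon$,
$$
\PP\big(\underline S_\epsilon(t)\leq S(t)\big)\geq1-\epsilon .
$$
\end{theorem}

\begin{remark}
\begin{itemize}
\item If nobody is at risk near the origin, move the origin to a fixed time $t_0$ and condition on the history up to $t_0$. The theorem then concerns $S(t)/S(t_0)$.
\item Suppose that component $l$ of a series system is tested $n_l$ times and fails $f_l$ times. Give its trials the window $(l-1,l]$ and let failures occur at the integers. We obtain an exact lower limit for the product of the success probabilities, which is the problem of \cite{Buehler1957}. Here $m=\min_l(n_l-f_l)$, and component $l$ contributes $n_l,\ldots,n_l-f_l+1$ to the list.
\end{itemize}
\end{remark}

We next compare (\ref{defps}) with the weighted bootstrap, in the case $V_i\equiv0$. Let $\beta_j\sim{\rm Beta}(Y_j,1)$ and $\beta_0\sim{\rm Beta}(m,1)$ be independent, and put $W=\beta_1\cdots\beta_k$. The Kaplan--Meier estimate at $t$ with Dirichlet weights has the law of $W$ if one adds an observation that survives beyond $t$. It has the law of $W\beta_0$ if the added observation fails at $t$. When no censoring occurs exactly at $t$, the $\epsilon$-quantile of $W\beta_0$ is the lower limit of \cite{FayBrittainProschan2013}.

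\begin{theorem}\label{thm-compare}
Let $V_i\equiv0$ and $m\geq1$. For every data set and every $0<s<1$,
$$
\PP^*(W\leq s)\leq p(s)\leq\PP^*(W\beta_0\leq s).
$$
The second inequality is an equality if $\{Y_1,\ldots,Y_k\}=\{m+1,\ldots,m+k\}$, and is strict otherwise.
\end{theorem}

\noindent Without censoring, $\underline S_\epsilon(t)$ is thus the Clopper--Pearson limit. Once an individual is censored between the first failure and $t$, it is strictly better than the beta product limit, whose coverage follows as a by-product.

The last result shows that exactness costs nothing to first order. Put $\widehat\Lambda=\sum_jY_j^{-1}$ and $\widehat\sigma^2=\sum_jY_j^{-2}$, and let $\overline\Phi$ be the standard normal tail function.

\begin{theorem}\label{thm-asym}
Along any sequence of data sets with $\widehat\sigma\to0$, $\widehat\sigma\min_jY_j\to\infty$ and $\widehat\sigma m\to\kappa\in(0,\infty]$, we have
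\begin{equation}\label{asym}
-\log\underline S_\epsilon(t)=\widehat\Lambda+(u+o(1))\,\widehat\sigma,
\qquad\mbox{where}\qquad
\frac{\overline\Phi(u)}{\overline\Phi(u-\kappa)}=\epsilon .
\end{equation}
\end{theorem}

\noindent Consider i.i.d.\ sampling with $S$ continuous, $0<S(t)<1$, and the probability of being at risk bounded away from zero on $(0,t]$. Then $\widehat\sigma$ is of order $n^{-1/2}$ and $m$ is of order $n$, almost surely. Hence $\kappa=\infty$ and $u=z_\epsilon$, and (\ref{asym}) is the usual efficient limit based on the Nelson--Aalen estimate.

\begin{remark}
Theorem \ref{thm-np} is one-sided. It bounds the survival probability from below, and so the risk from above. We have no kernel that moves the multiplier in the opposite direction. Nor do the results of this paper address contamination, which is the usual motive for other divergences.
\end{remark}

\section{Numerical illustration}\label{numerical}

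\noindent Under the conditions of Theorem \ref{thm-asym}, the variable $\{-\log(W\beta_0)-\widehat\Lambda\}/\widehat\sigma$ converges in law to $N+E/\kappa$. Here $N$ is standard normal and $E$ is an independent standard exponential variable. The beta product limit therefore has the form (\ref{asym}) with $u$ solving
$$
\overline\Phi(u)+e^{\kappa^2/2-\kappa u}\,\overline\Phi(\kappa-u)=\epsilon .
$$
Table \ref{tab} gives the two values of $u$. Small values of $\kappa$ correspond to heavy censoring shortly before $t$. At $\kappa=3$ the integrated criterion removes about four fifths of the excess over the normal quantile, and at $\kappa=4$ nearly all of it.

\begin{table}[ht]
\caption{Limiting number of standard errors, $\epsilon=0.025$}\label{tab}
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\kappa=2$ & $\kappa=3$ & $\kappa=4$ & $\kappa=\infty$\\
\hline
Integrated dual criterion & 2.37 & 2.04 & 1.97 & 1.96\\
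Beta product & 2.78 & 2.43 & 2.28 & 1.96\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Appendix}\label{proof}

\noindent For a measure $\QQ$, a kernel $M$ and a function $f$, we write $\QQ f=\int f\,\dd\QQ$ and $Mf(x)=\int f(y)M(x,\dd y)$.

\subsection{Proof of Theorem \ref{thm-formula}}

Fix a sample point at which $B_\theta<\infty$ for all $\theta$. Put $J=A_\theta+B_\theta$, which does not depend on $\theta$. If $0<J<\infty$, then
$$
\min\{(1-\epsilon)A_\theta,\epsilon B_\theta\}=\epsilon B_\theta-\big(B_\theta-(1-\epsilon)J\big)_+,
$$
and $p_\theta\leq\epsilon$ if and only if $B_\theta\geq(1-\epsilon)J$. Since $B_\theta$ is an indefinite integral of $L$, the increment of this minimum between $\theta_1$ and $\theta_2$ is
$$
\int_{\theta_1}^{\theta_2}\big(\epsilon-\one\{p_\theta\leq\epsilon\}\big)L(\theta)\,\dd\theta .
$$
The same holds if $J=0$ or $J=\infty$, for then $p_\theta=1$ and the minimum is $\epsilon B_\theta$. Integration with respect to $\mu$ and Fubini's theorem give (\ref{formula}). \hfill$\Box$

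\subsection{A last exit inequality}

All the coverage bounds rest on the following lemma. It allows mass to enter the system as the index grows, which is needed for Theorem \ref{thm-np}.

\begin{lemma}\label{lem}
Let $M$ be a Markov kernel and let $N\geq0$ be an integer. Let $\QQ_z$, for integers $z\geq-N$, be measures of total mass at most one, with densities $q_z$ relative to a $\sigma$-finite measure $\mu$. Suppose that
$$
\QQ_zM\leq\QQ_{z+1}\quad\mbox{for all }z\geq-N .
$$
If $\mathcal{D}$ is a measurable set on which
\begin{equation}\label{hyp}
\sum_{z\geq0}q_z\leq\epsilon\sum_{z\geq-N}q_z<\infty,
\end{equation}
then $\QQ_0(\mathcal{D})\leq\epsilon$.
\end{lemma}

\begin{proof}
The set $\mathcal{D}$ is an increasing union of sets of finite $\mu$-measure on which $\sum_{z\geq0}q_z$ is bounded. We may therefore assume that
\begin{equation}\label{transient}
\sum_{z\geq0}\QQ_z(\mathcal{D})<\infty .
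\end{equation}
Let $f(x)$ be the probability that the Markov chain with kernel $M$, started at $x$, is in $\mathcal{D}$ at some time $j\geq0$. Then $g:=f-Mf$ is the probability that the chain is in $\mathcal{D}$ at time $0$ and never again. In particular $g\geq0$, and $g=0$ outside $\mathcal{D}$.

Since $g=M(1-f)-(1-f)$, we have
$$
\QQ_zg\leq\QQ_{z+1}(1-f)-\QQ_z(1-f).
$$
The right side telescopes, and $0\leq\QQ_z(1-f)\leq1$. Hence
\begin{equation}\label{one}
\sum_{z\geq-N}\QQ_zg\leq1 .
\end{equation}
On the other hand, for every $K\geq1$,
$$
\one_{\mathcal{D}}\leq f=\sum_{z=0}^{K-1}M^zg+M^Kf\leq\sum_{z\geq0}M^zg+\sum_{z\geq K}M^z\one_{\mathcal{D}} .
$$
Integrate against $\QQ_0$, use $\QQ_0M^z\leq\QQ_z$, and let $K\to\infty$. The last sum disappears by (\ref{transient}). Using (\ref{hyp}) and then (\ref{one}), we obtain
$$
\QQ_0(\mathcal{D})\leq\sum_{z\geq0}\QQ_zg=\int_{\mathcal{D}}g\sum_{z\geq0}q_z\,\dd\mu\leq\epsilon\sum_{z\geq-N}\QQ_zg\leq\epsilon .
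$$
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

If $\theta$ is the left endpoint of $\Theta$, then $p_\theta=1$ and there is nothing to prove. Otherwise, fix $a\in\Theta$ with $a<\theta$, fix $\epsilon'\in(\epsilon,1)$, and put
$$
\mathcal{D}_a:=\left\{A_\theta\leq\epsilon'\int_a^\infty L(\alpha)\,\dd\alpha<\infty\right\}.
$$
For an integer $N\geq1$, let $h=(\theta-a)/N$ and
$$
\QQ_z:=\frac1h\int_{\theta+zh}^{\theta+(z+1)h}\PP_\alpha\,\dd\alpha,\qquad z\geq-N .
$$
By (A.2), $\QQ_zM_h=\QQ_{z+1}$. The densities satisfy
$$
h\sum_{z\geq0}q_z=A_\theta,\qquad h\sum_{z\geq-N}q_z=\int_a^\infty L(\alpha)\,\dd\alpha .
$$
Lemma \ref{lem} gives $\QQ_0(\mathcal{D}_a)\leq\epsilon'$. The set $\mathcal{D}_a$ does not depend on $N$, and $\QQ_0\to\PP_\theta$ as $N\to\infty$ by (A.1). Thus $\PP_\theta(\mathcal{D}_a)\leq\epsilon'$.

By Fubini's theorem, $L$ is integrable on bounded intervals outside a $\mu$-null set. Outside that set, $\mathcal{D}_a$ increases as $a\downarrow\inf\Theta$, and the union contains $\{p_\theta<\epsilon'\}$. Hence $\PP_\theta(p_\theta\leq\epsilon)\leq\epsilon'$, and we let $\epsilon'\downarrow\epsilon$. Finally, $\overline\theta_\epsilon<\theta$ implies $p_\theta\leq\epsilon$, which gives the second assertion. \hfill$\Box$

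\subsection{Proof of Proposition \ref{prop-rates}}

Put $y=1/w_*$, $d_0=0$, $d_j=1/x_j-y\geq0$, and $Q(\zeta)=\prod_{j=1}^k(\zeta+d_j)$. The substitution $\zeta=z+y$ shows that $p(\psi)$ is the mass of $[y,\infty)$ under the probability density proportional to $Q(\zeta)e^{-\zeta\psi}$ on $(0,\infty)$. Let
$$
G(\zeta):=\PP^*\Big(\sum_{j=0}^k\frac{E_j}{\zeta+d_j}\geq\psi\Big).
$$
This function decreases from $1$ to $0$ on $(0,\infty)$, and we must compare $p(\psi)$ with $G(y)$.

The derivative in $r$ of the Laplace transform $r/(r+v)$ is $v/(r+v)^2$. Therefore
$$
-G'(\zeta)=\sum_{j=0}^k\frac{f_j(\psi)}{(\zeta+d_j)^2},
$$
where $f_j$ is the density of the sum defining $G$, augmented by one more independent exponential term of rate $\zeta+d_j$. Writing out the convolution gives
$$
f_j(\psi)=c_j\,(\zeta+d_j)\,\zeta\,Q(\zeta)e^{-\zeta\psi},
$$
with $c_j>0$ free of $\zeta$. Hence
$$
\frac{-G'(\zeta)}{Q(\zeta)e^{-\zeta\psi}}=\sum_{j=0}^k\frac{c_j\,\zeta}{\zeta+d_j}.
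$$
This ratio is nondecreasing, and it is strictly increasing if some $d_j$ is positive. A monotone likelihood ratio orders the tails, and the result follows. \hfill$\Box$

\subsection{Proofs of Theorem \ref{thm-param} and Corollary \ref{cor-exp}}

Condition on the censoring times, as allowed by Remark \ref{rem-closure}. The $i$-th observation is then equivalent to $X_i=\Gamma_i(T_i)$, where $\Gamma_i(u)=u$ for $u\leq C_i$ and $\Gamma_i(u)=\infty$ otherwise. Under interval censoring, $\Gamma_i(u)$ is instead the first inspection time at or after $u$, or $\infty$ if there is none. In both cases $\Gamma_i$ is nondecreasing.

The law of $T_i$ is continuous in $\theta$ in total variation. This follows from Scheff\'e's lemma in case (i), and from the continuity of translation in $L^1$ in case (ii). The same is then true of the law of $X_i$, so (A.1) holds.

In case (i), let $T_i'$ be an independent time with hazard rate $hb_i$. Then $\min(T_i,T_i')$ has hazard rate $a_i+(\theta+h)b_i$, and
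$$
\Gamma_i\big(\min(T_i,T_i')\big)=\min\big(X_i,\Gamma_i(T_i')\big).
$$
In case (ii), $\Gamma_i(e^hT_i)=\Gamma_i(e^hX_i)$. In each case the right side is a randomization of $X_i$ that does not involve $\theta$. This verifies (A.2) and proves the theorem.

For the corollary, $L\propto\rho^De^{-\rho R}$. Case (i), with $\theta=\rho$, normalizes $L$ to the gamma law with shape $D+1$ and rate $R$. This gives the second inequality.

For the first, measure the time of individual $i$ by $u\mapsto\int_0^ub_i$. The data become exponential lifetimes of rate $\rho$, censored at the times $\int_0^{C_i}b_i$. This is case (ii) with $\theta=-\log\rho$. Since $|\dd\theta|=\dd\rho/\rho$, for $D\geq1$ the quantity $p_\theta$ is the distribution function at $\rho$ of the gamma law with shape $D$ and rate $R$. For $D=0$ it equals one. This gives the first inequality. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-np}}

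Condition on the pairs $(V_i,C_i)$. If $S(t)=1$ there is nothing to prove. If $S(t)=0$, nobody outlives the first zero of $S$, so $m=0$ and $\underline S_\epsilon(t)=0$. Assume then that $\lambda:=-\log S(t)\in(0,\infty)$. It suffices to show that $\PP(p(e^{-\lambda})\leq\epsilon)\leq\epsilon$.

\medskip
\noindent\emph{Step 1: change of time.} Let $\Lambda=-\log S$, $l_i=\Lambda(V_i)$ and $c_i=\Lambda(C_i)$. We may take $T_i=\inf\{u:\Lambda(u)\geq\tau_i\}$, where the variables $\tau_i-l_i$ are independent and standard exponential. On the new time axis, individual $i$ fails at unit rate during the window $(l_i,c_i]$. A \emph{history} $\omega$ records the times and the victims of the failures observed in $(0,\lambda]$. Let $\mathcal{R}(v)$ be the set of individuals whose window contains $v$ and who have not failed before $v$. Put
$$
r(v)=\#\mathcal{R}(v),\qquad\underline r=\min_{0<v\leq\lambda}r(v).
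$$
Let $0<v\leq\lambda$ and $u=\inf\{u':\Lambda(u')\geq v\}$. Then $l_i<v\leq c_i$ if and only if $V_i<u\leq C_i$. Moreover, $T_i>u$ implies $\tau_i>v$, and $T_i<u$ implies $\tau_i<v$. Hence $r(v)$ equals $Y(u)$ minus the number of individuals observed to fail at $u$ with $\tau_i<v$. It follows that, almost surely, $\underline r\geq m$ and the values of $r$ at the failures are exactly $Y_1,\ldots,Y_k$.

\medskip
\noindent\emph{Step 2: an auxiliary model.} For an integer $z\geq-n$, define \emph{process $z$} on the same windows as follows. Failures occur at total rate $r(v)+z$, and each victim is chosen uniformly from $\mathcal{R}(v)$. The process is \emph{aborted} as soon as $r(v)<\max(1,-z)$ for some $v\leq\lambda$. A history that is not aborted has density
$$
\prod_{j=1}^k\frac{Y_j+z}{Y_j}\,\exp\Big\{-\int_0^\lambda(r(v)+z)\,\dd v\Big\}.
$$
Its likelihood ratio with respect to the true law is therefore
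$$
e_z:=e^{-z\lambda}\prod_{j=1}^k(1+z/Y_j).
$$
Take as state space the set $\Omega$ of histories with $\underline r\geq1$, together with an extra point $\partial$. For $z\geq0$, let $\QQ_z$ be the law of process $z$, with aborted runs sent to $\partial$. For $z<0$, let $\QQ_z$ be its law with aborted runs discarded. Each $\QQ_z$ has mass at most one. On $\Omega$, the measure $\QQ_0$ is the true law, and $\QQ_z$ has density $e_z\one\{z\geq-\underline r\}$ with respect to it.

\medskip
\noindent\emph{Step 3: the kernel.} Given $\omega\in\Omega$, we build a random history $\omega'$ in the order of time. Its risk set $\mathcal{R}'$ will always be either $\mathcal{R}$, or $\mathcal{R}\setminus\{a\}$ for some $a\in\mathcal{R}$. Initially the two sets are equal.
\begin{enumerate}
\item[(a)] While $\mathcal{R}'=\mathcal{R}$, every failure of $\omega$ is copied to $\omega'$. In addition, at unit rate, a uniformly chosen $a\in\mathcal{R}$ fails in $\omega'$ only, and we pass to (b).
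\item[(b)] While $\mathcal{R}'=\mathcal{R}\setminus\{a\}$, every failure of an individual other than $a$ is copied. If $a$ fails in $\omega$, then a uniformly chosen member of $\mathcal{R}'$ fails in $\omega'$ and takes over the role of $a$. When the window of $a$ ends, we return to (a).
\end{enumerate}
New entrants join both risk sets. If $\mathcal{R}'(v)$ is empty for some $v\leq\lambda$, the output is $\partial$. Together with $M(\partial,\{\partial\})=1$, this defines a Markov kernel $M$. It depends on $S$ and on the windows, but not on $z$.

We claim that $\QQ_zM\leq\QQ_{z+1}$. Generate $\omega$ by process $z$ and build $\omega'$ simultaneously. Write $r'=\#\mathcal{R}'$. Given the joint past, each member of $\mathcal{R}'$ fails in $\omega'$ at the rate
$$
\frac{r+z}{r}+\frac1r\quad\mbox{in case (a)},\qquad
\frac{r+z}{r}\Big(1+\frac1{r-1}\Big)\quad\mbox{in case (b)}.
$$
Since $r'=r$ in (a) and $r'=r-1$ in (b), both rates equal $(r'+z+1)/r'$. These are the rates of process $z+1$, and they depend on the past of $\omega'$ only. If $\omega$ is aborted first, let $\omega'$ continue with these rates. The rates of a marked point process determine its law [\cite{Jacod1975}], so $\omega'$ is a realization of process $z+1$.

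Suppose that $\omega$ is not aborted. Then $r'\geq r-1\geq-(z+1)$ throughout, so $\omega'$ is aborted only if its risk set becomes empty. This requires $r=1$ at that time, and hence $z+1\geq0$. In that case both $M$ and $\QQ_{z+1}$ record the run as $\partial$. This proves the claim for $z<0$, where aborted runs of $\omega$ are discarded. For $z\geq0$, an abortion of $\omega$ means that $\mathcal{R}$ is empty. Then so is $\mathcal{R}'$, both runs are recorded as $\partial$, and $\QQ_zM=\QQ_{z+1}$.

\medskip
\noindent\emph{Step 4: conclusion.} Apply Lemma \ref{lem} with $N=n$, with $\mu$ equal to $\QQ_0$ plus a unit mass at $\partial$, and with
$$
\mathcal{D}=\Big\{\omega\in\Omega:\ \sum_{z\geq0}e_z\leq\epsilon\sum_{z\geq-\underline r}e_z\Big\}.
$$
The series converge because $\lambda>0$. We obtain $\PP(\mathcal{D})\leq\epsilon$. If $p(e^{-\lambda})\leq\epsilon$, then $\underline r\geq m\geq1$. As $e_z\geq0$ for $z\geq-\underline r$, the history then belongs to $\mathcal{D}$. \hfill$\Box$

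\subsection{Proof of Theorem \ref{thm-compare}}

For $k=0$ we have $W=1$ and $p(s)=s^m=\PP^*(\beta_0\leq s)$. Let $k\geq1$. Without delayed entry, the numbers $d_j=Y_j-m$ are \emph{distinct} positive integers. Put $d_0=0$ and $Q(\zeta)=\prod_{j=1}^k(\zeta+d_j)$. Then $p(s)=\sum_{\zeta\geq m}\pi(\zeta)$, where $\pi$ is the probability on $\{0,1,\ldots\}$ proportional to $s^\zeta Q(\zeta)$.

Let $\lambda=-\log s$. With independent standard exponential variables $E_j$, define
$$
G(\zeta):=\PP^*\Big(\sum_{j=0}^k\frac{E_j}{\zeta+d_j}\geq\lambda\Big),\qquad G(0):=1 .
$$
Then $G(m)=\PP^*(W\beta_0\leq s)$, and $g(\zeta):=G(\zeta)-G(\zeta+1)$ is a probability on $\{0,1,\ldots\}$. The formula for a sum of exponential variables with distinct rates gives
$$
G(\zeta)=s^\zeta\ell(\zeta),\qquad
\ell(\zeta)=\sum_{j=0}^ks^{d_j}\prod_{0\leq i\leq k,\ i\neq j}\frac{\zeta+d_i}{d_i-d_j}.
$$
Thus $\ell$ is the polynomial of degree at most $k$ that interpolates $s^{-\zeta}=e^{\lambda\zeta}$ at the nodes $-d_0,\ldots,-d_k$. By partial fractions,
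$$
\frac{g(\zeta)}{s^\zeta Q(\zeta)}=\frac{\ell(\zeta)-s\,\ell(\zeta+1)}{Q(\zeta)}=c+\sum_{j=1}^k\frac{\gamma_j}{\zeta+d_j},
\qquad
\gamma_j=\frac{s\,\{s^{d_j-1}-\ell(1-d_j)\}}{Q'(-d_j)} .
$$
All derivatives of $e^{\lambda\zeta}$ are positive. So at each real $\zeta$ the interpolation error $s^{-\zeta}-\ell(\zeta)$ is a positive multiple of $\zeta Q(\zeta)$. Taking $\zeta=1-d_j$, we see that $\gamma_j$ is a positive multiple of
\begin{equation}\label{sign}
(1-d_j)\prod_{1\leq i\leq k,\ i\neq j}\Big(1+\frac1{d_i-d_j}\Big).
\end{equation}
Each factor in the product is nonnegative, because $d_i-d_j$ is a nonzero integer. Hence $\gamma_j\leq0$, the ratio $g/\pi$ is nondecreasing, and $p(s)\leq G(m)$.

Expression (\ref{sign}) vanishes exactly when $d_j-1$ is one of $d_0,\ldots,d_k$. This holds for all $j$ if and only if $\{d_1,\ldots,d_k\}=\{1,\ldots,k\}$, and then $g=\pi$. Otherwise $g/\pi$ is strictly increasing, and $p(s)<G(m)$ because $m\geq1$.

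For the first inequality, repeat the argument without the index $j=0$, and call the resulting functions $G_1$ and $g_1$. Then $G_1(m)=\PP^*(W\leq s)$, and $g_1$ has total mass $G_1(0)\leq1$. The interpolation error is now a positive multiple of $Q(\zeta)$, so the factor $1-d_j$ disappears from (\ref{sign}). Hence $g_1/\pi$ is nonincreasing, and $G_1(m)\leq G_1(0)\,p(s)\leq p(s)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-asym}}

Fix a real $u$ and put $s=\exp(-\widehat\Lambda-u\widehat\sigma)$. Since $\widehat\Lambda/\widehat\sigma\geq\widehat\sigma\min_jY_j\to\infty$, eventually $s<1$. With $v=z\widehat\sigma$, the logarithm of the general term in (\ref{defps}) is
$$
\ell(v)=\sum_{j=1}^k\Big\{\log\Big(1+\frac{v}{\widehat\sigma Y_j}\Big)-\frac{v}{\widehat\sigma Y_j}\Big\}-uv .
$$
The numbers $1/(\widehat\sigma Y_j)$ tend to zero uniformly, and their squares sum to one. Therefore $\ell(v)\to-v^2/2-uv$, uniformly on compact sets. As $\ell$ is concave, it follows that eventually $\ell(v)\leq C-|v|$ on its whole domain, for some constant $C$.

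After multiplication by $\widehat\sigma$, the two series in (\ref{defps}) are Riemann sums of mesh $\widehat\sigma\to0$. By dominated convergence,
$$
p(s)\longrightarrow\frac{\int_0^\infty e^{-v^2/2-uv}\,\dd v}{\int_{-\kappa}^\infty e^{-v^2/2-uv}\,\dd v}=\frac{\overline\Phi(u)}{\overline\Phi(u-\kappa)} .
$$
The limit decreases continuously and strictly from $1$ to $0$ as $u$ increases. Since $p$ is monotone, the roots converge, which is (\ref{asym}). \hfill$\Box$

\end{document}
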